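# Analysis of an $M/M/1$ Queue Using Fixed Order of Search When Waiting Customers Move Forward

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under the fixed-order-of-search discipline, an arriving customer waits at the first vacant station of a sequence, and the server takes the customer at the first occupied station. We ask what happens if each waiting customer also steps forward, at rate $r$, whenever the station just ahead is vacant. We consider the $M/M/1$ queue with service rate $1$ and arrival rate $\lambda\to1$. The variance of the waiting time is known to have order $(1-\lambda)^{-3}$ if customers never move, and order $(1-\lambda)^{-2}$ if they move instantly. We show that for every fixed $r>0$ it is asymptotic to $\pi r^{-1/2}(1-\lambda)^{-5/2}$. For fixed $r>0$ we also find the leading terms of all the moments, of the tail at large times up to order $(1-\lambda)^{-3/2}$, and of the mean length of an arriving customer's search. Finally, we determine the order of the variance when $r$ varies with $\lambda$.

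**Keywords:** Queueing theory, heavy traffic, exclusion process.

**Subject Classification:** 60K25, 60K35, 90B22

## 1. Introduction

Our subject is the waiting time $W$, from arrival to the start of service, in an $M/M/1$ queue in equilibrium. The service rate is $1$ and the arrival rate is $\lambda<1$. We write $\delta=1-\lambda$, and in every asymptotic statement $\delta\to0$.

Service disciplines will be non-preemptive, non-idling and ignorant of service times. They all give $\mathrm{Ex}[W]=\lambda/\delta$ (see Little [L2]). The variance is least for "first-come-first-served" (Kingman [K]) and greatest for "last-come-first-served" (Tambouratzis [T]). The extreme values satisfy
$$\mathrm{Var}[W_{\rm FCFS}]\sim\frac1{\delta^2},\qquad \mathrm{Var}[W_{\rm LCFS}]\sim\frac2{\delta^3}\tag{1.1}$$
(see Riordan [R]).

Eschenfeldt, Gross and Pippenger [E1, E2] introduced the discipline "fixed-order-of-search" (FOS). Customers wait at stations $\mathcal W_1,\mathcal W_2,\ldots$, at most one to a station. A customer who finds the server busy takes the vacant station of least index. The server, on finishing a service, takes the customer at the occupied station of least index. They showed in [E2] that
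$$\mathrm{Var}[W_{\rm FOS}]\sim\frac{8-4\zeta(2)}{\delta^3},\tag{1.2}$$
so that FOS shares the exponent of LCFS.

Under FOS a customer stays at one station, however many stations ahead fall vacant. People standing in line would move up. We therefore suppose that a customer at $\mathcal W_{i+1}$ moves to $\mathcal W_i$ at exponential rate $r$ whenever $\mathcal W_i$ is vacant. The two searches are unchanged, so a newcomer takes the first gap that has not yet been closed. We write $W_r$ for the resulting waiting time. The case $r=0$ is FOS, and instantaneous movement gives FCFS. Which of the two exponents does a finite positive rate give?

The answer is neither. We shall show that, for every fixed $r>0$,
$$\mathrm{Var}[W_r]\sim\frac{\pi}{\sqrt r\;\delta^{5/2}}.\tag{1.3}$$
More generally, for fixed $r>0$ and each integer $m\ge1$,
$$\mathrm{Ex}[W_r^m]\sim m\,\Gamma\!\left(\frac{3m-1}2\right)\left(\frac{4\pi}{9r}\right)^{(m-1)/2}\frac1{\delta^{(3m-1)/2}}.\tag{1.4}$$
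If $r>0$ is fixed, $t\to\infty$ and $t=O(\delta^{-3/2})$, then
$$\Pr[W_r>t]\sim\left(\frac{2r}{3\pi t}\right)^{1/3}\exp\left(-\delta\left(\frac{9rt^2}{4\pi}\right)^{1/3}\right).\tag{1.5}$$

The exponent has an informal explanation. Each service leaves a vacancy near the front, which drifts backward at speed $r$. Arrivals fill the newest vacancy first, so a vacancy lasts for a long time $\tau$ with probability about $(\pi\tau)^{-1/2}$. A customer at $\mathcal W_x$ is thus reached by vacancies at rate about $(r/\pi x)^{1/2}$, and needs time of order $x^{3/2}$ to get to the front. The line has length of order $1/\delta$, so a fraction of order $\delta^{1/2}$ of the customers wait for a time of order $\delta^{-3/2}$.

We shall derive (1.3)–(1.5) from formulas in which $r$ may vary with $\lambda$. Define
$$v(\tau)=\frac1\pi\int_0^\pi(1+\cos\omega)\,e^{-2\tau(1-\cos\omega)}\,d\omega,\qquad \Phi(x)=\int_0^x\frac{dy}{v(y/r)}.\tag{1.6}$$
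If $x\to\infty$, $rx\to\infty$ and $\delta x=O(1)$, then
$$\Pr[W_r>\Phi(x)]\sim v(x/r)\,e^{-\delta x}.\tag{1.7}$$
If $r/\delta\to\infty$, then for each integer $m\ge1$,
$$\mathrm{Ex}[W_r^m]\sim m\int_0^\infty\Phi(x)^{m-1}e^{-\delta x}\,dx.\tag{1.8}$$

We shall also show that $\mathrm{Ex}[f(W_r)]$ is non-increasing in $r$ for every convex $f$, and that for all $\lambda<1$ and $r\ge0$,
$$0\le\mathrm{Var}[W_{\rm FOS}]-\mathrm{Var}[W_r]\le\frac{6r}{\delta^4}.\tag{1.9}$$
Together these results give
$$\mathrm{Var}[W_r]\sim\begin{cases}\bigl(8-4\zeta(2)\bigr)\,\delta^{-3},&\text{if }r/\delta\to0,\\[3pt] \pi\,r^{-1/2}\,\delta^{-5/2},&\text{if }r/\delta\to\infty\text{ and }r\delta\to0,\\[3pt] \left(2\displaystyle\int_0^\infty\frac{e^{-y}\,dy}{v(y/c)}-1\right)\delta^{-2},&\text{if }r\delta\to c\in(0,\infty),\\[3pt] \delta^{-2},&\text{if }r\delta\to\infty.\end{cases}\tag{1.10}$$
Every exponent between two and three therefore occurs. When $r/\delta$ has a finite positive limit, we show that the variance has order $\delta^{-3}$, but we do not determine a coefficient.

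Moving forward lengthens the search made by an arriving customer. Let $I$ be the index of the station that this customer takes, with $I=0$ if the server is idle. For FOS, $\mathrm{Ex}[I]\sim\log(1/\delta)$ (see [E1]). For fixed $r>0$ we shall find
$$\mathrm{Ex}[I]\sim\sqrt{r/\delta},\qquad\text{so that}\qquad\mathrm{Ex}[W_r^2]\,\mathrm{Ex}[I]\sim\frac\pi{\delta^3}.\tag{1.11}$$
The leading term of the product does not depend on $r$. It is asymptotically within a factor of four of the least possible, among disciplines that start afresh in each busy period and never move a customer backward.

The movement we have added is that of the totally asymmetric exclusion process (see Liggett [L1]). Arita [A2] and Yanagisawa, Tomoeda, Jiang and Nishinari [Y] introduced queues in which customers move in this way, but their arrivals join at the rear, so that service is in order of arrival. De Gier and Finn [G1] used exclusion to model overtaking between two priority classes, and approximated the mean waiting times. Aldous [A1] found that, in a line without overtaking, a wave of motion reaches the $k$-th customer with probability of order $k^{-1/2}$. This resembles our rate of advance, though his waves are stopped by the spacing of customers rather than by arrivals. The combination of forward movement with FOS seems not to have been studied.

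In Section 2 we describe the queue as seen by one customer and prove monotonicity in $r$. In Section 3 we prove a law of large numbers for that customer's remaining wait. Sections 4, 5 and 6 apply it to the distribution of $W_r$, to its moments, and to $I$.

## 2. The Tagged Customer

We drive the queue by independent Poisson processes $A(t)$, of rate $\lambda$, and $S(t)$, of rate $1$. The points of $A$ are the arrivals. The points of $S$, which we call "service epochs", end a service if one is in progress. We put $Y=S-A$, and usually write $W$ for $W_r$. The system regenerates whenever it empties. The number $Q$ of waiting customers does not depend on $r$, and in equilibrium $\Pr[Q\ge k]=\lambda^{k+1}$ for $k\ge1$.

Tag a waiting customer. Its "position" $X$ is the index of its station, and its "rank" $K$ is the number of occupied stations among $\mathcal W_1,\ldots,\mathcal W_X$. The other $H=X-K$ of these stations are "holes". The "depth" of a hole is the number of customers behind it, up to and including the tagged customer. Listed from the front, the depths satisfy $K\ge d_1\ge\cdots\ge d_H\ge1$, and we put $d_j=0$ for $j>H$.

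The state $z=(K;d_1,d_2,\ldots)$ is a Markov chain. Writing $\wedge$ for the minimum, its transitions are
$$\begin{array}{ll}\text{service (rate }1\text{):}&z\mapsto\bigl(K-1;\;K-1,\;d_1\wedge(K-1),\;d_2\wedge(K-1),\ldots\bigr),\\[2pt] \text{arrival (rate }\lambda\text{):}&z\mapsto(K+1;\;d_2,d_3,\ldots)\text{ if }d_1>0,\text{ and otherwise }z\mapsto z,\\[2pt] \text{move }j\text{ (rate }r\text{):}&d_j\mapsto\max\{d_j-1,\,d_{j+1}\}.\end{array}\tag{2.1}$$
We write $[k]$ for the state of rank $k$ with no holes. A customer arriving at $\mathcal W_i$ starts in $[i]$. The state $[0]$, for which we put $X=0$, is absorbing. The time $R$ taken to reach it is the remaining wait.

The position never increases. Before time $R$ it changes only when a move reduces the depth of the last hole to zero. We then say that this hole "escapes", and $X$ decreases by one. From (2.1) we also have
$$K(t)\le K(0)-Y(t)\qquad(t<R).\tag{2.2}$$

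Each map in (2.1) preserves the coordinatewise order on states, and a move never increases the state. We may run two chains with common clocks, giving extra moves to the one with the larger $r$. (This is the basic coupling of [L1].) It follows that *$R$ is stochastically non-decreasing in the initial state and non-increasing in $r$.*

Moreover, *from any state of rank at least $jl$, the time $R$ is stochastically at least the sum of $j$ independent copies of the remaining wait from $[l]$.* Indeed, waiting customers never pass one another. When the customer of initial rank $(i-1)l$ is taken by the server, the customer of initial rank $il$ is therefore in a state at least $[l]$, and the strong Markov property applies. We call this property "superadditivity".

Now observe the queue in equilibrium. On the event $Q\ge k$, let $X_k$ and $R_k$ be the position and remaining wait of the customer of rank $k$. For measurable $f\ge0$, each customer contributes $\int_0^Wf(u)\,du$ to the time integral of $\sum_{k\le Q}f(R_k)$. Averaging over a regeneration cycle gives
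$$\lambda\int_0^\infty f(u)\Pr[W>u]\,du=\sum_{k\ge1}\mathrm{Ex}[f(R_k);\,Q\ge k],\tag{2.3}$$
an instance of Brumelle's extension [B] of Little's formula.

Let $C_i$ be the number of occupied stations among the first $i$, with $C_0=0$. An arrival at a busy server replaces each $C_i$ by $\min\{C_i+1,i\}$, and a service epoch replaces it by $\max\{C_i-1,0\}$. An attempted move from $\mathcal W_{i+1}$ to $\mathcal W_i$ replaces $C_i$ by $\min\{C_{i-1}+1,C_{i+1}\}$. These maps preserve order, and the last never decreases $C_i$. Thus queues with different values of $r$ can be coupled so that they have the same $Q$, while every $C_i$ is non-decreasing in $r$. Equivalently, every $X_k$ is non-increasing in $r$.

For the customer of rank $k$, the number of holes of depth at least $k-j+1$ is $X_j-j$, for $1\le j\le k$. Its state is therefore also non-increasing in $r$, and hence so is $\Pr[Q\ge k,\,R_k>t]$. Taking $f$ in (2.3) to be the indicator of $(t,\infty)$ shows that $\mathrm{Ex}[(W_r-t)^+]$ is non-increasing in $r$ for every $t$. Since the mean is constant, the same holds for the expectation of every convex function of $W_r$.

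We shall need one estimate for the positions. Add $1$ to $C_i$ when the server is busy. By the rules just given, the result dominates the number in an $M/M/1$ system of total capacity $i+1$ driven by $A$ and $S$. For $i\ge k-1$ we thus have $\Pr[C_i<k]\le(1-\lambda^{k+1})/(1-\lambda^{i+2})$. Subtracting $\Pr[Q<k]=1-\lambda^{k+1}$ yields
$$\Pr[Q\ge k,\;X_k>i]\le\frac{(1-\lambda^{k+1})\lambda^{i+2}}{1-\lambda^{i+2}}\le\min\left\{\frac{k+1}{i+2},\;\lambda^{i+2}\right\}.\tag{2.4}$$

## 3. The Remaining Wait

The function $v$ is continuous and decreasing, with $v(0)=1$, and Laplace's method gives $v(\tau)\sim(\pi\tau)^{-1/2}$ as $\tau\to\infty$. It follows that $v(a\tau)/v(\tau)\to1$ as $a\to1$, uniformly in $\tau$. The function $\Phi$ is convex, with $\Phi(0)=0$. Putting $\sigma(x)=(1+x/r)^{1/2}$, we have
$$v(x/r)\asymp\frac1{\sigma(x)},\qquad\Phi(x)\asymp x\,\sigma(x),\qquad a\Phi(x)\le\Phi(ax)=O\bigl(a^{3/2}\Phi(x)\bigr)\quad(a\ge1),\tag{3.1}$$
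where $\asymp$ denotes equality up to constant factors, and all the constants are absolute.

Our goal in this section is the following law of large numbers. *Suppose that $\lambda$, $r$ and $x$ vary so that*
$$x\to\infty,\qquad rx\to\infty,\qquad\delta\,\sigma(x)\to0.\tag{3.2}$$
*Then for every $\varepsilon>0$, uniformly over initial states with $X(0)\le x$,*
$$\Pr\bigl[\,|R-\Phi(K(0))|>\varepsilon\,\Phi(x)\,\bigr]\to0.\tag{3.3}$$
We abbreviate $\sigma(x)$ to $\sigma$. By (3.2) we have $\sigma=o(x)$, and so $x/r\le\sigma^2=o(\Phi(x))$.

We begin by giving the holes identities. In (2.1), a service creates a hole at the head of the list, and the others keep their order. (This is only a naming convention, since any holes ahead of the station just vacated have the same depth as it has.) An arrival fills the youngest hole, and only the oldest can escape. Thus, as long as a hole created at time $s$ is present,
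$$\text{the number of younger holes at time }t\;=\;Y(t)-Y(s)\;=\;K(s)-K(t).\tag{3.4}$$
Unless it escapes first or time $R$ intervenes, this hole is filled at time $s+B(s)$, where
$$B(s)=\inf\{u>0:Y(s+u)<Y(s)\}.$$
We use this definition for all service epochs $s$, including those after $R$.

Let $v_\lambda(\tau)=\Pr[B(0)>\tau]$. For $\lambda=1$, the reflection principle and Fourier inversion give $v_1(\tau)=\Pr[Y(\tau)\in\{0,1\}]=v(\tau)$. Deleting arrivals shows that $v_\lambda\ge v$. The time $B(0)$ is infinite with probability $\delta$, and on $(0,\infty)$ it has the density
$$b_\lambda(u)=\sum_{j\ge0}\frac1{j+1}\binom{2j}j\frac{\lambda^{j+1}u^{2j}}{(2j)!}\,e^{-(1+\lambda)u}\le\sqrt\lambda\;b_1(\sqrt\lambda\,u).$$
Hence
$$v(\tau)\le v_\lambda(\tau)\le\delta+v(\sqrt\lambda\,\tau).\tag{3.5}$$

Next we show that holes do not delay one another much when they are few. This phenomenon is familiar for queues in series (see Glynn and Whitt [G2]), and we prove the form we need. Start from a state with rank $K$ and $H$ holes. We claim that, for $0<a<1$,
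$$\Pr[\text{one of these holes is still present at time }u]\le a^{-H}(1-a)^{-K}e^{-a(1-a)ru}.\tag{3.6}$$
Number these holes $1,\ldots,H$ from the oldest. Let $Z=\sum_ia^i(1-a)^{-e_i}$, where the sum is over those still present and $e_i$ is the current depth of hole $i$. Arrivals and services do not increase $Z$.

The holes in the sum that have a given depth have consecutive numbers. The oldest of them accounts for at least a fraction $1-a$ of their contribution to $Z$. It moves at rate $r$, and a move removes at least a fraction $a$ of its term. Thus $\mathrm{Ex}[Z(u)]\le Z(0)e^{-a(1-a)ru}$. We have $Z(0)\le a(1-a)^{-K-1}$, and $Z\ge a^H/(1-a)$ while any of the holes remains. Markov's inequality now gives (3.6).

Fix $0<\eta\le1/4$, and put
$$a=\frac\eta{10},\qquad\theta=\frac{a^2}{\log(1/a)},\qquad y_j=j\eta x,\qquad t_0=\frac{4x}r,\qquad T=2\Phi(2x).$$
We note that $\theta\le\eta^2/100$ and $T=O(x\sigma)$. Let $N_j(t)$ be the number of service epochs $s\le t$ with $B(s)>y_j/r$. We shall show that the following four statements hold with probability tending to one, uniformly over initial states with $X(0)\le x$.

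(i) If $0\le s\le T$ and $s\le t\le s+t_0$, then $|Y(t)-Y(s)|\le\theta x/2$.

(ii) If $s<R$ is zero or a service epoch in $[0,T]$, then no hole present at time $s$ is present at time $s+t_0$. If also $H(s)\le\theta x$, none of them is present at time $s+(K(s)+\eta x)/r$.

(iii) If $s<R$ is a service epoch in $[0,T]$ and $K(s)>2\eta x$, then the hole created at $s$ makes fewer than $K(s)-\eta x$ moves by time $s+(K(s)-2\eta x)/r$.

(iv) If $1\le j\le2/\eta$ and $0\le t\le T$, then $|N_j(t)-t\,v(y_j/r)|\le\eta^2x$.

In verifying them we allow constants to depend on $\eta$. For (i), each interval $[s,s+t_0]$ lies in one of $O(x/\sigma)$ fixed intervals of length $8\sigma^2$. By Kolmogorov's inequality, the martingale $Y(t)-\delta t$ varies by more than $\theta x/4$ on such an interval with probability $O(\sigma^2/x^2)$. Since $\delta t_0=o(x)$, statement (i) fails with probability $O(\sigma/x)$.

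For (ii), we apply (3.6) at time $s$, using $H(s)+K(s)\le x$. With $1/2$ in place of $a$, it shows that the first assertion fails with probability at most $(2/e)^x$. With $a=\eta/10$, it shows that the logarithm of the probability that the second fails is at most
$$\theta x\log\frac1a+aK(s)\left(\frac1{1-a}-(1-a)\right)-a(1-a)\eta x\le a^2x+3a^2x-5a^2x=-a^2x.$$
In (iii), the number of moves is dominated by a Poisson variable of mean $K(s)-2\eta x\le x$. This exceeds its mean by $\eta x$ or more with probability at most $e^{-\eta^2x/3}$. The expected number of service epochs in $[0,T]$ is $T=O(x^2)$, so the strong Markov property and a union bound give (ii) and (iii).

For (iv), put $\tau=y_j/r$. By (3.1), (3.2) and (3.5), we have $v(\tau)=O(1/\sigma)$ and $v_\lambda(\tau)=v(\tau)+o(1/\sigma)$. Thus $\mathrm{Ex}[N_j(t)]=t\,v_\lambda(\tau)=t\,v(\tau)+o(x)$ for $t\le T$. Given service epochs at $s<s'$, the events $B(s)>\tau$ and $B(s')>\tau$ are independent if $s'-s>\tau$. Otherwise their joint probability is at most $v_\lambda(s'-s)\,v_\lambda(\tau)$. Hence
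$$\mathrm{Var}[N_j(t)]\le t\,v_\lambda(\tau)\left(1+2\int_0^\tau v_\lambda(u)\,du\right)=O\bigl(x(1+\sqrt\tau+\delta\tau)\bigr)=O(x\sigma)=o(x^2).$$
Chebyshev's inequality gives (iv), with error $\eta^2x/2$, at any fixed number of equally spaced times in $[0,T]$. Since $N_j$ is non-decreasing and $Tv(\tau)=O(x)$, this suffices.

The rest of the argument is deterministic. Assume (i)–(iv), and let $x$ be large. Put $t_1=0$ if the initial state has no holes, and $t_1=t_0$ otherwise. If $t_1\le t\le T$, then by (ii) every hole present at time $t$ was created at a service epoch later than $t-t_0$. Applying (3.4) and (i) to the oldest of them gives
$$H(t)\le1+\theta x/2\le\theta x\qquad(t_1\le t\le T).\tag{3.7}$$
Consider the hole created at a service epoch $s\in[t_1,T]$ with $s<R$. It has two properties.

(v) *If $B(s)>(X(s)+\eta x)/r$, then by time $s+2x/r$ either the hole has escaped or the wait has ended.* Indeed, by (ii) and (3.7) it is absent at time $s+(K(s)+\eta x)/r$, and it has not been filled by then.

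(vi) *If the hole escapes, then $B(s)>(X(s)-3\eta x)/r$.* Since $K(s)\ge X(s)-\eta x$, we may assume that $K(s)>2\eta x$. A service replaces a depth by its minimum with the new rank. The depth of the hole is therefore at least the least rank since time $s$, minus the number of its moves. By (3.4), (i) and (iii), it cannot escape by time $s+(K(s)-2\eta x)/r$. If it escapes later, it was not filled by that time, which proves (vi).

We can now bound $R$ from above. Put $k=K(0)$ and $J=\lceil k/(\eta x)\rceil+1$, and define
$$\Delta_j=\frac{(1+3\eta)\,\eta x}{v(y_{j+1}/r)},\qquad u_J=t_0,\qquad u_{j-1}=u_j+\Delta_j+\frac{2x}r\quad(1\le j\le J).$$
Since $\eta x/v(y_{j+1}/r)\le\Phi(y_{j+2})-\Phi(y_{j+1})$, we have
$$u_0\le(1+3\eta)\,\Phi(k+4\eta x)+o(\Phi(x))<T.\tag{3.8}$$
We claim that $X(u_j)\le y_j$ for $0\le j\le J$. For $j=J$ this follows from (2.2), (i) and (3.7). Suppose it holds for some $j\ge1$. By (iv), the interval $(u_j,u_j+\Delta_j]$ contains more than $\eta x$ service epochs with $B(s)>y_{j+1}/r$. By (v), either the wait has ended by time $u_{j-1}$, or all the corresponding holes have escaped. In both cases $X(u_{j-1})\le y_{j-1}$. Thus $X(u_0)=0$, and $R\le u_0$.

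To bound $R$ from below we may, by monotonicity, start from $[k]$, so that $t_1=0$. We shall show that
$$R\ge(1-3\eta)\,\Phi\bigl((k-5\eta x)^+\bigr).\tag{3.9}$$
We may assume that $k>5\eta x$ and $R\le T$. Just before time $R$ the rank is $1$, so the position is at most $y_1$ by (3.7). The position reaches this level by unit steps. Let $s_j$ be the first time at which $X\le y_j$.

For $5\le j\le k/(\eta x)$, at least $\eta x-1$ holes escape during $(s_j,s_{j-1}]$. At most $\theta x$ of them were present at time $s_j$. The others were created at times $s$ with $X(s)>y_{j-1}$, and so have $B(s)>y_{j-4}/r$ by (vi). By (iv),
$$(s_{j-1}-s_j)\,v(y_{j-4}/r)\ge\eta x-1-\theta x-2\eta^2x\ge(1-3\eta)\,\eta x.$$
Thus $s_{j-1}-s_j\ge(1-3\eta)\bigl(\Phi(y_{j-4})-\Phi(y_{j-5})\bigr)$, and summing over $j$ gives (3.9).

By (3.1), the bounds in (3.8) and (3.9) differ from $\Phi(k)$ by at most $(O(\eta)+o(1))\Phi(x)$, where the constant in $O(\eta)$ is absolute. Since $\eta$ may be arbitrarily small, (3.3) follows.

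## 4. The Distribution

In this section we assume that $x\to\infty$, $rx\to\infty$ and $\delta x=O(1)$. Since $\sigma(x)=o(x)$, condition (3.2) holds for $x$ and for every fixed positive multiple of $x$. By (2.3),
$$G(t):=\lambda\int_0^t\Pr[W>u]\,du=\sum_{k\ge1}\Pr[Q\ge k,\;R_k\le t].$$
We estimate this sum at $t=\Phi(x)$. Fix $0<\varepsilon<1/2$, and apply (3.3) with $x/\varepsilon$ in place of $x$.

If $k\le(1-\varepsilon)x$, then $\Phi(k)\le(1-\varepsilon)\Phi(x)$, and (2.4) gives $\Pr[Q\ge k,\,X_k>x/\varepsilon]\le\varepsilon$ for large $x$. The $k$-th term is therefore within $\varepsilon+o(1)$ of $\lambda^{k+1}$, uniformly for these $k$.

Next put $l=\lceil(1+\varepsilon)x\rceil$, and let $p$ be the probability that $R\le\Phi(x)$ when the initial state is $[l]$. Since $\Phi(l)\ge(1+\varepsilon)\Phi(x)$, we have $p\to0$. By superadditivity the $k$-th term is at most $p^{\lfloor k/l\rfloor}$, so the terms with $k\ge l$ sum to at most $lp/(1-p)=o(x)$.

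Only $O(\varepsilon x)$ terms remain. Letting $\varepsilon\to0$, we obtain
$$G(\Phi(x))=\sum_{1\le k\le x}\lambda^{k+1}+o(x)=\int_0^xe^{-\delta y}\,dy+o(x).\tag{4.1}$$

Because $\Pr[W>t]$ is non-increasing,
$$\frac{G(\Phi(x+\varepsilon x))-G(\Phi(x))}{\Phi(x+\varepsilon x)-\Phi(x)}\le\lambda\Pr[W>\Phi(x)]\le\frac{G(\Phi(x))-G(\Phi(x-\varepsilon x))}{\Phi(x)-\Phi(x-\varepsilon x)}.$$
By (4.1), each numerator is $\varepsilon xe^{-\delta x}(1+O(\varepsilon)+o(1))$. Each denominator is $\varepsilon x/v(x/r)$ times a factor that tends to $1$ uniformly as $\varepsilon\to0$. This proves (1.7).

When $x/r\to\infty$ we have
$$v(x/r)\sim\left(\frac r{\pi x}\right)^{1/2},\qquad\Phi(x)\sim\left(\frac{4\pi}{9r}\right)^{1/2}x^{3/2}.\tag{4.2}$$
For fixed $r$ and $t\to\infty$, the solution of $\Phi(x)=t$ thus satisfies $x\sim(9rt^2/4\pi)^{1/3}$. Substituting this in (1.7) gives (1.5).

## 5. The Moments

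Suppose first that $r/\delta\to\infty$, and put $n=1/\delta$. Let $V$ be a random variable with density $\Pr[W>u]/\mathrm{Ex}[W]$, so that
$$\mathrm{Ex}[W^m]=m\,\mathrm{Ex}[W]\,\mathrm{Ex}[V^{m-1}].\tag{5.1}$$
We have $\Pr[V\le t]=\delta G(t)/\lambda^2$. If we define $U$ by $V=\Phi(nU)$, then (4.1) says that $U$ converges in distribution to an exponential variable of mean $1$. To pass to moments we shall show that, for each integer $m\ge1$,
$$\mathrm{Ex}[V^m]=O\bigl(\Phi(n)^m\bigr).\tag{5.2}$$

Suppose that $\Pr[R>t]\le1/2$ for every initial state of position at most $x$. Since the position never increases, we then have $\Pr[R>jt]\le2^{-j}$, and so $\mathrm{Ex}[R^m]=O(t^m)$ for these states. We apply this observation in two ranges of $x$.

For $n\le x\le n^2/\sigma(n)$, condition (3.2) holds uniformly, because
$$\delta\sigma(x)\le\delta\sigma(n)\,(x/n)^{1/2}\le(\sigma(n)/n)^{1/2}\to0.$$
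By (3.3) we may take $t=2\Phi(x)$, which is $O\bigl(\Phi(n)(x/n)^{3/2}\bigr)$.

For $x>n^2/\sigma(n)$, we take $t=8xn$, which is $O\bigl(\Phi(n)(x/n)^2\bigr)$. Here $Y(t)$ has mean $8x$ and variance at most $16xn$, so (2.2) and Chebyshev's inequality give $\Pr[R>t]\le\Pr[Y(t)<x]\le16/49$.

Taking $x=\max\{X,n\}$, we find that for every initial state of position $X$,
$$\mathrm{Ex}[R^m]=O\bigl(\Phi(n)^m(1+\delta X)^{2m}\bigr)=O\bigl(\Phi(n)^m\lambda^{-X/2}\bigr).$$
By (2.4), $\Pr[Q\ge k,\,X_k\ge i]\le\lambda^i$ for $i\ge k$. Summation by parts gives
$$\mathrm{Ex}[\lambda^{-X_k/2};\,Q\ge k]\le\lambda^{k/2}+(1-\sqrt\lambda)\sum_{i>k}\lambda^{i/2}\le2\lambda^{k/2}.$$
The sum of these bounds over $k$ is $O(n)$. Since (2.3) gives $\mathrm{Ex}[V^m]=\delta\lambda^{-2}\sum_k\mathrm{Ex}[R_k^m;\,Q\ge k]$, we obtain (5.2).

The functions $\varphi(y)=\Phi(ny)/\Phi(n)$ are increasing and convex, with $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi(y)=O((1+y)^{3/2})$. Every sequence of them therefore has a subsequence converging locally uniformly to a function $\varphi_*$. Along this subsequence, the uniform integrability supplied by (5.2) gives
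$$\frac{\mathrm{Ex}[V^{m-1}]}{\Phi(n)^{m-1}}=\mathrm{Ex}[\varphi(U)^{m-1}]\to\int_0^\infty\varphi_*(y)^{m-1}e^{-y}\,dy>0.$$
By dominated convergence, $\int_0^\infty\varphi(y)^{m-1}e^{-y}\,dy$ has the same limit. Hence
$$\mathrm{Ex}[V^{m-1}]\sim\int_0^\infty\Phi(ny)^{m-1}e^{-y}\,dy,$$
and (5.1) yields (1.8).

If also $r\delta\to0$, then (4.2) applies at $x=ny$ for each $y>0$. Dominated convergence in (1.8) gives
$$\mathrm{Ex}[W^m]\sim m\left(\frac{4\pi}{9r}\right)^{(m-1)/2}\int_0^\infty x^{3(m-1)/2}e^{-\delta x}\,dx,$$
which is (1.4). For $m=2$ the right-hand side is $\pi r^{-1/2}\delta^{-5/2}$, and $\mathrm{Ex}[W]^2$ is negligible beside it. This proves (1.3) and the second case of (1.10). The third and fourth cases follow on integrating by parts in (1.8), which gives
$$\mathrm{Ex}[W^2]\sim\frac2{\delta^2}\int_0^\infty\frac{e^{-y}\,dy}{v\bigl(y/(r\delta)\bigr)}.$$

We turn to (1.9), in which $r$ is arbitrary. The lower bound was proved in Section 2. For the upper bound, define
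$$\psi(K,X)=\frac1\delta\sum_{1\le j\le K}(1-\lambda^{X-j+1}).$$
For $1\le K\le X$, services and arrivals together give $\psi$ the drift
$$-\frac{1-\lambda^{X-K+1}}\delta+\lambda\,\frac{1-\lambda^{X-K}}\delta=-1.$$
Escapes occur at rate at most $r$, and for $X>K$ we have
$$0\le\psi(K,X)-\psi(K,X-1)=\sum_{1\le j\le K}\lambda^{X-j}\le\frac1\delta.\tag{5.3}$$
Only finitely many states are accessible from a given one. Dynkin's formula therefore gives $\psi(K,X)\le(1+r/\delta)\,\mathrm{Ex}[R]$, with equality when $r=0$. Since $\psi(K,X)\le K/\delta$ and $\mathrm{Ex}[Q(Q+1)]=2\lambda^2/\delta^2$, formula (2.3) with $f(u)=u$ shows that $\mathrm{Ex}[W_0^2]\le2/\delta^3$.

Couple the queues with rates $0$ and $r$ as in Section 2, and mark the first by a superscript $0$. Put
$$D=\sum_{k\le Q}(X_k^0-X_k)=\sum_{i\ge1}(C_i-C_i^0).$$
All the terms are non-negative. Arrivals and services do not increase any $C_i-C_i^0$, and a move increases $D$ by one. Thus $D$ is at most the number of moves made so far in the current busy period.

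Moves occur at rate at most $rQ$. Each is counted for the rest of the busy period, whose conditional mean length is $(Q+1)/\delta$. Averaging over a regeneration cycle gives
$$\mathrm{Ex}[D]\le\frac r\delta\,\mathrm{Ex}[Q(Q+1)]=\frac{2r\lambda^2}{\delta^3}.$$
By (2.3) and (5.3),
$$\left(1+\frac r\delta\right)\frac\lambda2\,\mathrm{Ex}[W_r^2]\ge\mathrm{Ex}\Bigl[\,\sum_{k\le Q}\psi(k,X_k)\Bigr]\ge\frac\lambda2\,\mathrm{Ex}[W_0^2]-\frac{\mathrm{Ex}[D]}\delta.$$
Since $\mathrm{Ex}[W_r^2]\le\mathrm{Ex}[W_0^2]\le2/\delta^3$, we conclude that
$$\mathrm{Ex}[W_0^2]-\mathrm{Ex}[W_r^2]\le\frac r\delta\cdot\frac2{\delta^3}+\frac{4r}{\delta^4}=\frac{6r}{\delta^4}.$$
This proves (1.9), which with (1.2) gives the first case of (1.10).

Finally, suppose that $r=O(\delta)$. For every sufficiently large constant $c$ we have $\liminf\delta^3\,\mathrm{Var}[W_{c\delta}]\ge\pi/(2\sqrt c)$, since otherwise a diagonal sequence would contradict the second case of (1.10). By monotonicity in $r$ and (1.2), it follows that $\mathrm{Var}[W_r]$ has order exactly $\delta^{-3}$.

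## 6. The Length of the Search

Let $r>0$ be fixed, and again put $n=1/\delta$. We first show that, if $x\to\infty$ and $x=O(n)$, then
$$\Pr[I>x]\sim\left(\frac r{\pi x}\right)^{1/2}e^{-\delta x}.\tag{6.1}$$
Fix $0<\varepsilon<1$. A customer with $I>x$ starts in a state at least $[\lceil x\rceil]$, so (3.3) gives
$$\Pr[W>\Phi(x-\varepsilon x)]\ge(1-o(1))\Pr[I>x].$$
A customer with $I\le x$ who is still waiting after time $\Phi(\varepsilon x)$ has position at most $x$. By (3.3), its further wait is at most $\Phi(x+\varepsilon x)$ with probability $1-o(1)$. By convexity these two times sum to at most $\Phi(x+2\varepsilon x)$, so
$$\Pr[W>\Phi(x+2\varepsilon x)]\le\Pr[I>x]+o\bigl(\Pr[W>\Phi(\varepsilon x)]\bigr).$$
Applying (1.7) and (4.2), and letting $\varepsilon\to0$, we obtain (6.1).

Now write $\mathrm{Ex}[I]=\sum_{i\ge0}\Pr[I>i]$, and fix $L>1$. The terms with $i<n^{1/4}$ contribute $o(n^{1/2})$. By (6.1), those with $n^{1/4}\le i\le Ln$ contribute asymptotically
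$$\left(\frac{rn}\pi\right)^{1/2}\int_0^Ly^{-1/2}e^{-y}\,dy.$$
The remaining terms sum to at most $\mathrm{Ex}[I;\,I>Ln]$.

Superadditivity with $l=\lfloor n\rfloor$, together with (3.3) and (4.2), shows that $i=O\bigl(n^{-1/2}\,\mathrm{Ex}[W\mid I=i]\bigr)$ for $i>n$. By the Cauchy–Schwarz inequality, (1.4) and (6.1), we have for large $n$
$$\mathrm{Ex}[I;\,I>Ln]=O\Bigl(n^{-1/2}\bigl(\mathrm{Ex}[W^2]\,\Pr[I>Ln]\bigr)^{1/2}\Bigr)=O\bigl(n^{1/2}e^{-L/2}\bigr),$$
with a constant independent of $L$. Letting $L\to\infty$ gives $\mathrm{Ex}[I]\sim(rn)^{1/2}$, which proves (1.11).

It remains to make the comparison with other disciplines. Consider any discipline that starts afresh in each busy period, keeps waiting customers at distinct stations, and never moves a customer to a station of larger index. The customer of rank $k$ must have arrived at a station of index at least $k$. Averaging the sum of $\sqrt I$ over the waiting customers, as in the derivation of (2.3), gives
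$$\lambda\,\mathrm{Ex}[W\sqrt I\,]\ge\sum_{k\ge1}\sqrt k\;\lambda^{k+1}\sim\frac{\sqrt\pi}{2\,\delta^{3/2}}.$$
The Cauchy–Schwarz inequality then yields
$$\mathrm{Ex}[W^2]\,\mathrm{Ex}[I]\ge\frac{\pi/4+o(1)}{\delta^3},$$
which is one quarter of the value in (1.11).
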